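# Universality of Multi-class Support Vector Machines Maximizing Geometric Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard-margin support vector machine (SVM) for two classes has exactly one optimal hyperplane, which is rational when the data are rational. Kusunoki and Tatsumi extended this model to many classes by minimizing the sum of the inverse-squared geometric margins of the class pairs. We ask what the set of optimal classifiers of their hard-margin model can look like. We show that, after normalization, it can be homeomorphic to any nonempty compact semialgebraic set. Even when the optimal classifier is unique, its coefficients can be forced to encode any prescribed real algebraic number. Moreover, deciding whether the objective can reach a given value is complete for the existential theory of the reals, so it is not in NP unless NP = ∃R. These results hold for separable rational data in four dimensions, with the number of classes unrestricted.

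## 1 Introduction

A support vector machine (SVM) chooses, among the hyperplanes separating two groups of examples, the one farthest from the examples [8]. This principle singles out one classifier. The maximum-margin hyperplane is unique [6], and it solves a convex quadratic program. For rational data it is therefore rational and can be computed exactly in polynomial time.

For more than two classes, the all-together SVM (AT-SVM) [20] remains a convex quadratic program, but its objective is not a function of the geometric margins alone. Tatsumi and Tanino [18] treated the geometric margins of the class pairs as separate objectives, and called the resulting model the multi-objective multi-class SVM (MMSVM). Nie et al. [15] later concentrated on the smallest margin. Kusunoki and Tatsumi [12] scalarized MMSVM by the sum of the inverse-squared margins. They observed that their formulation is nonconvex and developed a convex approximation with a parameter $\rho$.

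Nonconvexity alone says little about the solutions. A nonconvex quadratic program over a rational polytope still has a rational optimal solution, and its decision version is in NP [19]. The margin problem also retains much convexity, since the classifiers whose margins meet prescribed lower bounds form a convex cone. It is thus natural to ask whether the sum of inverse-squared margins singles out a classifier, and if not, which sets of classifiers it can select. To our knowledge, this question has not been studied.

In this paper, we show that the set of optimal classifiers can be arbitrarily complicated. We work with the hard-margin model, separable rational data in $\mathbf R^4$, and an unrestricted number of classes. Every nonempty compact semialgebraic set is homeomorphic to the set of normalized optimal classifiers of some training set (Theorem 1). A unique optimal classifier can require any real algebraic number (Corollary 1). The decision version of training is complete for the class $\exists\mathbf R$, that is, as hard as deciding whether a system of polynomial equations has a real solution (Theorem 2). Deciding whether the optimal classifier fails to be unique is $\exists\mathbf R$-hard (Corollary 2).

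Results of this kind go back to the universality theorem of Mnëv [14]; see [16] for a survey. The closest ones in machine learning concern neural networks. Abrahamsen et al. [2] proved that training is $\exists\mathbf R$-complete. Bertschinger et al. [4] proved this, together with algebraic universality, for fully connected two-layer ReLU networks. Both results rely on a hidden layer. In our setting the discriminant functions and the separation constraints are linear in the parameters, and fitting the data is a linear program. All of the difficulty comes from adding up the margins. For sums of ratios in general, NP-hardness is known [9,13], but it gives neither universality nor an obstruction to membership in NP.

We start from the problem ETR-INV of Abrahamsen et al. [1,3], as does [4]. We also use two classical ideas: exact penalization [7] with Hoffman's error bound [11], and the neighborliness of the moment curve [10]. The obstacle particular to our problem is that *every* class pair contributes to the objective. In our construction, the pairs that play no intended role add a quadratic function of the variables. It cannot be switched off, and an arbitrarily small perturbation can destroy a continuum of minimizers. Our main new ingredient is a sum of squared ratios that has a curve of minimizers although it contains the square of each of its variables. It absorbs the unwanted terms exactly.

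The remaining sections are as follows. Sect. 2 describes the model and the algebraic systems to be encoded. Sect. 3 constructs the training sets. Sect. 4 derives universality and $\exists\mathbf R$-completeness, and Sect. 5 gives concluding remarks.

## 2 Multi-class SVMs and Semialgebraic Sets

### 2.1 Geometric Margin Maximization

A training set consists of nonempty finite sets $X_1,\dots,X_c\subset\mathbf Q^n$, one for each class. A linear classifier $W=(f_1,\dots,f_c)$ consists of affine functions $f_p(x)=(w^p)^\top x+b_p$, and assigns to $x$ a label maximizing $f_p(x)$. We write $f_{pq}=f_p-f_q$ and $w^{pq}=w^p-w^q$. The functional margin of the pair $pq$ is

$$m_{pq}(W)=\min\Big\{\min_{x\in X_p}f_{pq}(x),\ \min_{x\in X_q}f_{qp}(x)\Big\}.$$

The classifier is *separating* if all $m_{pq}(W)$ are positive, and the training set is *separable* if such a classifier exists. The geometric margin of the pair is then $m_{pq}(W)/\|w^{pq}\|$, where $\|\cdot\|$ is the Euclidean norm. We study the problem

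$$\begin{aligned}\underset{W}{\text{minimize}}\quad&\Phi(W)=\sum_{p<q}\frac{\|w^{pq}\|^2}{m_{pq}(W)^2}\\ \text{subject to}\quad&m_{pq}(W)>0,\quad p<q.\end{aligned}\tag{P1}$$

In [12] it is written, with an extra factor $1/2$, as the minimization of $\sum\|w^{pq}\|^2/s_{pq}$ subject to $m_{pq}(W)\ge\sqrt{s_{pq}}$ and $s_{pq}\ge1$. Adding the constraints $s_{pq}\le\rho^2$ gives the problem called (P2) there. For $\rho=1$, (P2) is AT-SVM.

Labels and geometric margins do not change if we add one affine function to all $f_p$, or multiply all $f_p$ by one positive number. Classifiers related by these operations are *equivalent*, and uniqueness always means uniqueness up to equivalence. We call $W$ *normalized* if $f_1=0$ and the first coordinate of $w^2$ is $1$. An equivalence class contains at most one normalized classifier.

### 2.2 Inversion Systems

The class $\exists\mathbf R$ consists of the problems reducible in polynomial time to deciding whether a Boolean combination of polynomial inequalities with integer coefficients has a real solution. It satisfies $\mathrm{NP}\subseteq\exists\mathbf R\subseteq\mathrm{PSPACE}$ [16].

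An *inversion system* has variables $u_1,\dots,u_N\in[1/2,2]$ and finitely many rational linear equations and non-strict inequalities in the quantities $u_i$ and $1/u_i$. Its solution set is compact. ETR-INV is the special case in which every constraint has the form $u_i=1$, $u_i+u_j=u_l$ or $u_i=1/u_j$. Deciding whether an ETR-INV instance has a solution is $\exists\mathbf R$-complete [1].

We call $V\subset\mathbf R^d$ *admissible* if it is compact and is described by non-strict polynomial inequalities with rational coefficients, joined by "and" and "or". A finite simplicial complex whose vertices are standard unit vectors is admissible. Every compact semialgebraic set is homeomorphic to a finite simplicial complex [5, Sect. 9.2], and hence to an admissible set.

We now encode an admissible set $V$ by an inversion system. The argument is a variant of the reductions in [3], included because we need this particular form. Call a function on the solution set *available* if it is a rational affine function of the $u_i$ and $1/u_i$. Let $g$ be available, and let $M\ge2\max|g|$ be a positive rational. Add three variables and the equations

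$$u'=1-g/M,\qquad u''=1+g/M,\qquad u'''=\tfrac12(1/u'+1/u'').$$

The new variables are uniquely determined and lie in $[1/2,2]$. Since $g^2=M^2(1-1/u''')$, the square of $g$ becomes available. Products follow by polarization.

To obtain $|g|$, add a variable $u\in[1,3/2]$, put $\tilde g=M(u-1)$, and impose $\tilde g^2=g^2$. This determines $u$ uniquely and gives $\tilde g=|g|$. Hence minima and maxima can also be made available.

Choose a rational $R>0$ with $V\subset[-R,R]^d$. Start with variables $u_1,\dots,u_d\in[1/2,3/2]$ and put $t_i=2R(u_i-1)$. We have $V=\{t\mid g(t)\ge0\}$ for a function $g$ built from rational polynomials by minima and maxima. Making $g$ available and imposing $g\ge0$ proves the following lemma.

**Lemma 1.** *Every admissible set $V$ is the bijective image of the solution set of an inversion system under a rational affine map. If $V$ is given inside a specified rational box by a conjunction of constraints of degree at most two, the system can be computed in polynomial time.*

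## 3 Training Sets with Prescribed Optimal Classifiers

In this section, we identify classifiers that differ by a common affine function. We write $|W|$ for the largest absolute value of a coefficient of the representative with $f_1=0$.

### 3.1 Pinning the Boundaries

We first show that examples placed close to the boundaries impose linear constraints on the optimal classifiers exactly.

A *pin* is a triple $(p,q,\pi)$ with $p\ne q$ and $\pi\in\mathbf Q^n$. A finite set $\Pi$ of pins defines the polyhedral cone

$$K=\{W\mid f_{pq}(\pi)\ge0\text{ for all }(p,q,\pi)\in\Pi\}.$$

Suppose that vectors $e^{pq}=-e^{qp}\in\mathbf Q^n$ are given for all $p\neq q$. Put

$$\ell_{pq}(W)=(w^{pq})^\top e^{pq},\qquad G(W)=\sum_{p<q}\frac{\|w^{pq}\|^2}{\ell_{pq}(W)^2}.$$

We make two assumptions.

- **(A1)** For every pair $pq$ there is a point $\pi^{pq}$ such that $(p,q,\pi^{pq})$ and $(q,p,\pi^{pq})$ both belong to $\Pi$.
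- **(A2)** $K\ne\{0\}$. Every nonzero $W\in K$ satisfies $\ell_{pq}(W)>0$ for all pairs, and $f_{pr}(\pi)>0$ for all $(p,q,\pi)\in\Pi$ and $r\notin\{p,q\}$.

Let $\nu_{pq}(W)$ be the largest of the numbers $-f_{pq}(\pi)$ for pins $(p,q,\pi)$ and $-f_{qp}(\pi)$ for pins $(q,p,\pi)$. It is nonnegative by (A1). Put $\nu(W)=\max_{p<q}\nu_{pq}(W)$. We choose an integer $M\ge2$ with the following properties.

1. For all indices and all $W$, we have $\|e^{rs}\|\le M$, $\|w^{pq}\|\le M|W|$ and $|(w^{pq})^\top e^{rs}|\le M|W|$.
2. On $K$, each linear function required to be positive in (A2) is at least $|W|/M$.
3. For every $W$ there is $W'\in K$ with $|W-W'|\le M\nu(W)$.

One can take $M=2^b$, where $b$ is a fixed polynomial in the encoding length of the pins and the vectors $e^{pq}$. For property 2, the set $\{W\in K\mid |W|=1\}$ is a union of rational polytopes, and each minimum is attained at a vertex of polynomial encoding length. Property 3 is Hoffman's bound. Its constant is at most the number of variables times the largest absolute entry of the inverse of a nonsingular submatrix of the constraint matrix [17, Theorem 10.5].

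We now define the training set. Put $\delta=1/(200c^2M^{10})$ and

$$X_p=\{\pi+\delta e^{pq}\mid(p,q,\pi)\in\Pi\}.\tag{1}$$

First, let $W\in K\setminus\{0\}$. At an example coming from a pin $(p,q,\pi)$, the value of $f_{pq}$ is $f_{pq}(\pi)+\delta\ell_{pq}(W)$. This is at least $\delta\ell_{pq}(W)$, with equality for $\pi=\pi^{pq}$. At an example coming from a pin $(p,r,\pi)$ with $r\ne q$, the value of $f_{pq}$ is at least

$$|W|/M-\delta M|W|\ \ge\ \delta M|W|\ \ge\ \delta\ell_{pq}(W).$$

The same statements hold with $p$ and $q$ exchanged. Therefore,

$$m_{pq}(W)=\delta\ell_{pq}(W)>0,\qquad\Phi(W)=\delta^{-2}G(W)\qquad(W\in K\setminus\{0\}).\tag{2}$$

Next, let $W\notin K$ be separating, scaled so that $|W|=1$, and put $\nu=\nu(W)>0$. The examples coming from the pins of the pair $pq$ give

$$0<m_{pq}(W)\le\delta\ell_{pq}(W)-\nu_{pq}(W).$$

In particular, $\nu<\delta M$. We have $(\ell-t)^{-2}\ge\ell^{-2}+2t\ell^{-3}$ for $0\le t<\ell$, and property 1 gives $\|w^{pq}\|^2/\ell_{pq}(W)^3\ge M^{-3}$. Hence

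$$\delta^2\Phi(W)\ge G(W)+\frac{2\nu}{\delta M^3}=G(W)+400c^2M^7\nu.\tag{3}$$

Take $W'\in K$ with $|W-W'|\le M\nu\le1/(4M^2)$. Then $|W'|\ge1/2$, so $\ell_{pq}(W')\ge1/(2M)$. On the segment from $W$ to $W'$ we thus have $\ell_{pq}\ge1/(4M)$ and $\|w^{pq}\|\le2M$. On this segment, each term of $G$ has Lipschitz constant at most

$$2(2M)M(4M)^2+2(2M)^2M(4M)^3\le576M^6$$

with respect to $|\cdot|$. It follows that $G(W)\ge G(W')-288c^2M^7\nu$. Together with (2) and (3), this gives $\Phi(W)>\Phi(W')$.

Finally, $G$ attains its minimum on $K\setminus\{0\}$, because it is continuous there and invariant under positive scaling. We have proved the following lemma.

**Lemma 2.** *Under (A1) and (A2), the training set (1) is separable, can be computed in polynomial time, and satisfies (2). Its optimal classifiers are exactly the minimizers of $G$ on $K\setminus\{0\}$.*

### 3.2 Placing the Classes in Four Dimensions

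Let $P=\{v\in\mathbf R^k\mid\varphi(v)\ge0,\ \varphi\in\mathcal I\}$ be a nonempty bounded polyhedron, where $\mathcal I$ is a finite set of rational affine functions. Let $N_j$ and $D_j$, $j\in J$, be finitely many rational affine functions with $D_j\ge1$ on $P$. We construct pins in $\mathbf Q^4$ for which $K$ is a cone over $P$. The ratios $N_j/D_j$ will appear in the objective in Sect. 3.3.

**Classes.** Put $v_0=1$. Let $\mathcal F$ consist of the members of $\mathcal I$, all $N_j$ and $D_j$, and the functions $v_0,\pm v_1,\dots,\pm v_k$. Write $\varphi(v)=\sum_{i=0}^k\varphi_iv_i$ for $\varphi\in\mathcal F$. Each class $p$ carries two affine functions $y_p(v)$ and $z_p(v)$, listed in Table 1. We call $j^+$ and $j^-$ *twins*.

**Table 1.** The classes and their affine functions.

| Class $p$ | $y_p(v)$ | $z_p(v)$ |
|---|---|---|
| $1$ and $2$ | $0$ | $0$ |
| $(\varphi,i)$, for $\varphi\in\mathcal F$ and $1\le i\le k$ | $v_i$ | $\varphi_1v_1+\dots+\varphi_iv_i$ |
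| $[\varphi]$, for $\varphi\in\mathcal F$ | $0$ | $\varphi(v)$ |
| $j^+$, for $j\in J$ | $D_j(v)$ | $N_j(v)$ |
| $j^-$, for $j\in J$ | $D_j(v)$ | $0$ |

Let $c$ be the number of classes. By linear programming, compute an integer $B\ge1$ bounding all $|y_p(v)|$ and $|z_p(v)|$ on $P$, and put $L=8c^2B$. Give each class a *position* $\tau_p\in\{L,2L,\dots,cL\}$, with $\tau_1=L$ and $\tau_2=2L$. Twins share a position, and all other positions are distinct. Put $\sigma_p=-1$ for the classes $j^-$, and $\sigma_p=1$ otherwise.

For $x\in\mathbf R^4$ and $t\in\mathbf R$, define

$$T(t)=(t,t^2,t^3,0)^\top,\qquad h_x(t)=T(t)^\top x-t^4,\qquad g_p(x)=\sigma_ph_x'(\tau_p)-1.$$

We consider classifiers of the form

$$f_p(x)=a\,h_x(\tau_p)+y_p\,g_p(x)+z_p\,x_4,\tag{4}$$

with real coefficients $a,y_p,z_p$. Let $W(v)$ be the one with $a=1$, $y_p=y_p(v)$ and $z_p=z_p(v)$.

**Pins.** For classes $p\ne q$ that are not twins, put

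$$\chi_{pq}(x)=\big(h_x(\tau_p)-h_x(\tau_q),\ g_p(x),\ -g_q(x),\ x_4\big).$$

A polynomial of degree at most three is determined, up to a constant, by its derivatives at two distinct points and the difference of its values there. Hence $\chi_{pq}$ is a rational affine bijection of $\mathbf R^4$. For a classifier (4),

$$f_{pq}(x)=\chi_{pq}(x)\cdot(a,\ y_p,\ y_q,\ z_p-z_q).\tag{5}$$

A *relation* on the pair $pq$ is a homogeneous linear inequality or equation in the four quantities $a,y_p,y_q,z_p-z_q$. To impose a relation, we scale its coefficient vector $\kappa$ by a positive rational so that all entries have absolute value at most $1/(2B)$, and put $\pi=\chi_{pq}^{-1}(\kappa)$. For an inequality "$\ge0$" we add the pin $(p,q,\pi)$. For an equation we add $(q,p,\pi)$ as well.

We impose the following relations, where $(\varphi,0)$ stands for class $1$.

- **(R0)** $0=0$ on every pair that is not a pair of twins.
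- **(R1)** $y_q=0$ on the pair $pq$, for $q\in\{1,2\}$ and every $p\ne q$.
- **(R2)** $a\ge0$ and $z_2=z_1$ on the pair $12$.
- **(R3)** $y_{(\varphi,i)}=y_{(\psi,i)}$ for $\varphi\ne\psi$, and $z_{(\varphi,i)}-z_{(\varphi,i-1)}=\varphi_iy_{(\varphi,i)}$.
- **(R4)** $z_{[\varphi]}-z_{(\varphi,k)}=\varphi_0a$ and $y_{[\varphi]}=0$, both on the pair formed by $[\varphi]$ and $(\varphi,k)$.
- **(R5)** $z_{[\varphi]}-z_1\ge0$ for $\varphi\in\mathcal I$.
- **(R6)** $z_{j^+}=z_{[N_j]}$, $\ z_{j^-}=z_1$ and $y_{j^-}=z_{[D_j]}-z_{j^-}$.

For twins at position $\tau$, let $\pi$ be the point with $\pi_4=0$ and $h_\pi(t)=\tau^4-(t-\tau)^4$. We add the pins $(j^+,j^-,\pi)$ and $(j^-,j^+,\pi)$. For a classifier (4), they say that $y_{j^+}=y_{j^-}$. These pins and (R0) ensure (A1).

**The cone.** Let $W\in K$ be arbitrary. We first show that it has the form (4). By (R0), for classes that are not twins, $f_{pq}$ is a linear combination of the four components of $\chi_{pq}$. By (R1), the coefficient of $g_q$ is zero when $q\in\{1,2\}$. Thus, for $p\notin\{1,2\}$ and suitable coefficients,

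$$\begin{aligned}f_{21}(x)&=a\,(h_x(\tau_2)-h_x(\tau_1))+z_2x_4,\\ f_{p1}(x)&=a_p(h_x(\tau_p)-h_x(\tau_1))+y_pg_p(x)+z_px_4,\\ f_{p2}(x)&=a_p'(h_x(\tau_p)-h_x(\tau_2))+y_p'g_p(x)+z_p'x_4.\end{aligned}$$

The functions $h_x(\tau_p)-h_x(\tau_1)$, $h_x(\tau_p)-h_x(\tau_2)$, $g_p(x)$ and $x_4$ have linearly independent linear parts. Indeed, a polynomial of degree at most three is constant if it has equal values at three distinct points and zero derivative at one of them. Comparing coefficients in $f_{p1}-f_{p2}=f_{21}$ gives $a_p=a$. So $W$ has the form (4), with $y_1=y_2=z_1=0$.

By (5), all the relations now hold as written. Let $\bar v_i$ be the common value of the $y_{(\varphi,i)}$. The relations and the twin pins show that $y_p$ and $z_p$ are the functions in Table 1, homogenized and evaluated at $(a,\bar v)$. They also give $a\ge0$ and $\varphi_0a+\sum_{i\ge1}\varphi_i\bar v_i\ge0$ for $\varphi\in\mathcal I$.

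If $a=0$, then $\bar v=0$ because $P$ is nonempty and bounded, and so $W=0$. If $a>0$, then $\bar v/a\in P$. Conversely, $W(v)$ satisfies all pins for $v\in P$. Therefore,

$$K=\{aW(v)\mid a\ge0,\ v\in P\}.\tag{6}$$

**Strict inequalities at the pins.** Fix $W=W(v)$ with $v\in P$, and a pin $(p,q,\pi)$. We show that $f_p(\pi)>f_r(\pi)$ for $r\notin\{p,q\}$.

Suppose first that $p$ and $q$ are not twins, so that all entries of $\chi_{pq}(\pi)$ have absolute value at most $1/(2B)$. If $p$ has a twin $r$, then $g_p+g_r=-2$, and

$$f_{pr}(\pi)=2D_j(v)(1+g_p(\pi))\pm N_j(v)\pi_4\ge1-\tfrac12>0.$$

If $q$ has a twin $r$, the same calculation gives $f_p(\pi)\ge f_q(\pi)>f_r(\pi)$.

It remains to treat a class $r$ with $\tau_r\notin\{\tau_p,\tau_q\}$. Write

$$h_\pi(t)=h_\pi(\tau_p)-Q(t)+H(t),\qquad Q(t)=(t-\tau_p)^2(t-\tau_q)^2.$$

Then $H$ has degree at most three, $H(\tau_p)=0$, $|H(\tau_q)|\le1/2$, and $|H'(\tau_p)|,|H'(\tau_q)|\le3/2$. With $s=(t-\tau_p)/(\tau_q-\tau_p)$, Hermite's interpolation formula reads

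$$H(t)=H(\tau_q)(3s^2-2s^3)+(\tau_q-\tau_p)\big(H'(\tau_p)(s-2s^2+s^3)+H'(\tau_q)(s^3-s^2)\big).$$

At $t=\tau_r$ we have $|s|\le c$, so $|H(\tau_r)|\le12c^4L$ and $|H'(\tau_r)|\le26c^2$. Moreover, $Q(\tau_r)\ge L^4$ and $|Q'(\tau_r)|\le4Q(\tau_r)/L$. Since $L=8c^2B$, we obtain

$$f_r(\pi)-h_\pi(\tau_p)\le-\Big(1-\frac{4B}{L}\Big)L^4+12c^4L+28c^2B<-B.\tag{7}$$

On the other hand, $f_p(\pi)-h_\pi(\tau_p)=y_pg_p(\pi)+z_p\pi_4\ge-1\ge-B$. Hence $f_p(\pi)>f_r(\pi)$.

If $p$ and $q$ are twins, then (7) holds with $Q(t)=(t-\tau_p)^4$ and $H=0$. In this case $f_p(\pi)-h_\pi(\tau_p)=-y_p\ge-B$, which gives the same conclusion. This establishes the following lemma.

**Lemma 3.** *The pins above can be computed in polynomial time and satisfy (A1) and (6). For every $v\in P$, every pin $(p,q,\pi)$ and every $r\notin\{p,q\}$, the classifier $W(v)$ satisfies $f_{pr}(\pi)>0$.*

### 3.3 Choosing the Weights

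We still have to choose the vectors $e^{pq}$. Give each unordered pair a positive rational *weight* $\lambda_{pq}$. For classes $p<q$ that are not twins, and for twins, respectively, put

$$e^{pq}=\frac{\chi_{pq}^{-1}(1,0,0,0)-\chi_{pq}^{-1}(0)}{\lambda_{pq}},\qquad e^{j^+j^-}=\frac{(1,0,0,0)^\top}{2\lambda_{j^+j^-}}.$$

For twins at position $\tau$, the classifier $W(v)$ has

$$w^{j^+j^-}=2D_j(v)T'(\tau)+N_j(v)(0,0,0,1)^\top,$$

and the two summands are orthogonal. From this and (5), we get

$$\ell_{pq}(W(v))=\frac1{\lambda_{pq}}\quad\text{(not twins)},\qquad\ell_{j^+j^-}(W(v))=\frac{D_j(v)}{\lambda_{j^+j^-}}.\tag{8}$$

Together with Lemma 3, this proves (A2). It also gives

$$G(W(v))=\sum_{pq\text{ not twins}}\lambda_{pq}^2\|w^{pq}(v)\|^2+\sum_{j\in J}\lambda_{j^+j^-}^2\frac{N_j(v)^2}{D_j(v)^2}+\text{const}.\tag{9}$$

The first sum in (9) is a quadratic polynomial in $v$. To absorb it, suppose that $J$ is partitioned into $J_1,\dots,J_k$, and define

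$$E_i(v)=v_i^2+\sum_{j\in J_i}\frac{N_j(v)^2}{D_j(v)^2},\qquad i=1,\dots,k.\tag{10}$$

We choose the weights so that (9) becomes a positive combination of the $E_i$ plus a constant. Only squares of the weights occur, so we use the fact that every rational $\eta$ is a difference of squares of positive rationals:

$$\eta=\Big(A+\frac{\eta}{4A}\Big)^2-\Big(A-\frac{\eta}{4A}\Big)^2,\qquad A=1+|\eta|.$$

For $0\le i<l\le k$, reserve the pairs $\{[v_i],[v_l]\}$ and $\{[v_i],[-v_l]\}$. For $1\le i\le k$, reserve the pair $\{[v_i],1\}$. All these classes have $y_p=0$. Up to additive constants, the values of $\|w^{pq}(v)\|^2$ for the reserved pairs are therefore $(v_i-v_l)^2$, $(v_i+v_l)^2$ and $v_i^2$. We proceed in three steps.

1. Give weight $1$ to every pair that is neither reserved nor a pair of twins. These pairs contribute a rational quadratic polynomial. Let $\eta_{il}$ be its coefficient of $v_iv_l$, for $0\le i<l\le k$.
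2. Write $\eta_{il}/2=\lambda^2-\mu^2$. Give weight $\lambda$ to $\{[v_i],[v_l]\}$ and weight $\mu$ to $\{[v_i],[-v_l]\}$. This cancels all mixed terms and, since $v_0=1$, all linear terms. The contribution so far has the form $\sum_{i=1}^k\eta_iv_i^2+\text{const}$.
3. Write $\eta_i=\lambda_i^2-\mu_i^2$. Give weight $\mu_i$ to $\{[v_i],1\}$, and weight $\lambda_i$ to each pair of twins with $j\in J_i$.

Now (9) equals $\sum_i\lambda_i^2E_i(v)+\text{const}$. Applying Lemma 2 and putting $\omega_i=\lambda_i^2/\delta^2$, we obtain the following proposition.

**Proposition 1.** *Let $P$ be a nonempty rational polytope given by inequalities, and let $E_1,\dots,E_k$ have the form (10), with rational affine $N_j,D_j$ and $D_j\ge1$ on $P$. One can compute in polynomial time a separable training set in $\mathbf Q^4$, positive rationals $\omega_i$ and a rational $C$ such that $W(v)$ is separating and*

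$$\Phi(W(v))=\sum_{i=1}^k\omega_iE_i(v)+C\qquad(v\in P).$$

*A classifier is optimal for (P1) if and only if it is equivalent to $W(v)$ for a minimizer $v$ of this function on $P$.*

### 3.4 Computing Reciprocals

We next enforce the equation $rr'=1$ by functions of the form (10). For real variables $r,r',d$, define

$$\begin{aligned}(\beta_1,\beta_2,\beta_3,\beta_4)&=(1,\ \ 3r-1,\ \ 2r+d,\ \ 2r-d),\\ (\gamma_1,\gamma_2,\gamma_3,\gamma_4)&=(r',\ \ 9r+r'-6,\ \ 3r-r'+3+4d,\ \ 3r-r'+3-4d).\end{aligned}$$

The $\gamma_m$ sum to $15r$. Hence, wherever the denominators are nonzero,

$$E(r,r',d):=\sum_{m=1}^4\Big(\frac{\beta_m^2}{r^2}+\frac{\gamma_m^2}{\beta_m^2}\Big)=30+\sum_{m=1}^4\Big(\frac{\beta_m}{r}-\frac{\gamma_m}{\beta_m}\Big)^2.$$

The quantity $\beta_m^2-r\gamma_m$ equals $1-rr'$ for $m=1,2$, and $d^2+r^2-3r+rr'$ for $m=3,4$. Thus $E\ge30$, with equality if and only if

$$rr'=1,\qquad d^2=3r-r^2-1.\tag{11}$$

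Since $\beta_1=1$, the function $E$ is $(r')^2$ plus seven squared ratios. It therefore supplies the square required in (10) for $r'$, but not for $r$ or $d$. Attaching new copies of $E$ to those variables would introduce further variables without end. Instead, we let six copies share six variables, so that each variable plays the role of $r'$ exactly once.

Take variables $r_{ij}$ for the ordered pairs of distinct indices in $\{1,2,3\}$. With $l$ denoting the third index, put

$$d_{ij}=\tfrac14(5r_{il}-3r_{ij}-3),\qquad E_{ij}=E(r_{ij},r_{ji},d_{ij}).$$

Let $P_0\subset\mathbf R^6$ be the polytope defined by

$$\tfrac38\le r_{ij}\le\tfrac83,\quad|d_{ij}|\le\tfrac32r_{ij}\quad(i\ne j),\qquad\tfrac12\le r_{12}\le2,\quad d_{12}\ge0,\quad d_{21}\ge0.$$

On $P_0$, the denominators $r$ and $\beta_m$ in each $E_{ij}$ are at least $1/8$. Multiplying numerators and denominators by $8$ gives the condition $D_j\ge1$ of Proposition 1.

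Fix $u\in[1/2,2]$, and consider the points of $P_0$ with $r_{12}=u$ at which all six $E_{ij}$ equal $30$. There is at most one such point. Indeed, (11) gives $r_{21}=1/u$. It then determines the nonnegative numbers $d_{12}$ and $d_{21}$, and hence $r_{13}$ and $r_{23}$. The remaining two variables are their reciprocals.

To show that such a point exists, consider the symmetric quadratic form

$$\Gamma(A_1,A_2,A_3)=5(A_1^2+A_2^2+A_3^2)-6(A_1A_2+A_1A_3+A_2A_3).$$

Expanding the definition of $d_{ij}$ gives

$$16\,(d_{ij}^2+r_{ij}^2-3r_{ij}+1)=5\,\Gamma(1,r_{ij},r_{il}).\tag{12}$$

Since $3u-u^2-1\ge1/4$, we may put

$$A_1=1,\qquad A_2=u,\qquad A_3=\tfrac15\big(3+3u+4\sqrt{3u-u^2-1}\big),\qquad r_{ij}=A_j/A_i.$$

Then $d_{12}=\sqrt{3u-u^2-1}$ and $d_{21}=d_{12}/u$ are nonnegative. By (12) for $(i,j)=(1,2)$, we have $\Gamma(A_1,A_2,A_3)=0$. Since $\Gamma$ is symmetric and homogeneous, the right-hand side of (12) vanishes for all six pairs. Thus (11) holds for every $E_{ij}$.

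The remaining inequalities of $P_0$ follow from

$$0\le d_{ij}^2=3r_{ij}-r_{ij}^2-1=\tfrac54r_{ij}^2-\big(\tfrac32r_{ij}-1\big)^2.$$

This gives $|d_{ij}|\le\frac32r_{ij}$ and $r_{ij}\in[\frac{3-\sqrt5}2,\frac{3+\sqrt5}2]\subset[\frac38,\frac83]$. We arrive at the following lemma.

**Lemma 4.** *On $P_0$, the six functions $E_{ij}$ have the form (10), one for each variable, and are at least $30$. For each $u\in[1/2,2]$, exactly one point of $P_0$ with $r_{12}=u$ makes all six equal to $30$. At that point, $r_{21}=1/u$.*

## 4 Universality and Complexity

### 4.1 The Set of Optimal Classifiers

Consider an inversion system with $N$ variables and solution set $U$. Take one copy of $P_0$ for each variable $u_i$. In the constraints of the system, replace $u_i$ and $1/u_i$ by the coordinates $r_{12}$ and $r_{21}$ of that copy. The constraints become linear and define a polytope $P\subseteq P_0^N$ in $k=6N$ variables. Let $E_1,\dots,E_k$ be the functions from Lemma 4 for all the copies.

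By Lemma 4, reading off the coordinates $r_{12}$ is a bijection from the compact set

$$Z=\{v\in P\mid E_1(v)=\dots=E_k(v)=30\}$$

onto $U$. If $P\ne\emptyset$, apply Proposition 1 and put $\theta=30\sum_i\omega_i+C$. Every separating classifier $W$ of the resulting training set satisfies $\Phi(W)\ge\theta$, and

$$\Phi(W)=\theta\iff W\text{ is equivalent to }W(v)\text{ for some }v\in Z.\tag{13}$$

Suppose that $U\ne\emptyset$, so that (13) describes the optimal classifiers. For $W(v)$, the first coordinate of $w^{21}$ is $L$. Hence $W(v)$ is normalized by subtracting $f_1$ and dividing by $L$. After normalization, the fourth coordinate of $w^{[v_i]}$ is $v_i/L$. Thus a rational linear map sends the normalized optimal classifiers bijectively onto $Z$. We compose it with the map $Z\to U$ and the map of Lemma 1. The result is a continuous bijection between compact sets, and so a homeomorphism.

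These classifiers are also distinct as decision rules. By (2) and (8), the inverse-squared margins of the pairs $\{[v_0],[v_i]\}$ and $\{[v_0],[-v_i]\}$ are nonconstant affine functions of $(1-v_i)^2$ and $(1+v_i)^2$, respectively. So the geometric margins determine $v$. Two different points of $Z$ therefore give different boundary hyperplanes for some pair $pq$. Both hyperplanes pass through $\pi^{pq}$, and by (A2) only the labels $p$ and $q$ occur near that point. Hence the two classifiers disagree on a nonempty open set.

Collecting these facts gives our main result.

**Theorem 1.** *For every nonempty admissible set $V\subset\mathbf R^d$, there is a separable training set in $\mathbf Q^4$ with the following properties.*

1. *Every optimal classifier of (P1) is equivalent to a normalized one.*
2. *A rational affine map sends the set of normalized optimal classifiers homeomorphically onto $V$.*
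3. *Distinct normalized optimal classifiers have distinct vectors of geometric margins, and disagree on a nonempty open subset of $\mathbf R^4$.*

*In particular, every nonempty compact semialgebraic set is homeomorphic to the set of normalized optimal classifiers of some such training set.*

A minimizer of $\Phi$ is a Pareto solution of MMSVM. By part 3, the portion of the Pareto frontier selected by (P1) is also homeomorphic to $V$. It can be, for example, a torus, a Klein bottle or any finite number of isolated points.

If $\alpha$ is a real algebraic number, then its minimal polynomial and a rational isolating interval show that $\{\alpha\}$ is admissible. This gives the next statement.

**Corollary 1.** *For every real algebraic number $\alpha$, there is a separable training set in $\mathbf Q^4$ with a unique optimal classifier, such that $\alpha$ is a rational affine function of the normalized coefficients. In particular, these coefficients need not be expressible by radicals.*

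### 4.2 Computational Complexity

Given a training set and a rational $\theta$, the *decision version* of (P1) asks whether some separating classifier has $\Phi(W)\le\theta$. It belongs to $\exists\mathbf R$. To see this, introduce variables $\bar m_{pq}>0$ and $t_{pq}$. Require $m_{pq}(W)\ge\bar m_{pq}$, which is a list of linear inequalities, together with $\|w^{pq}\|^2\le t_{pq}\bar m_{pq}^2$ and $\sum t_{pq}\le\theta$. Adding $1\le\bar m_{pq}\le\rho$ gives the same conclusion for (P2).

For hardness, apply the construction of Sect. 4.1 to an ETR-INV instance. It takes polynomial time. If $P$ is empty, which linear programming detects, the instance has no solution. In that case we output two classes consisting of one point each, the points being distinct, and $\theta=0$. Otherwise, (13) shows that the value $\theta$ is reached if and only if the instance has a solution.

The same reduction works for (P2). By (2) and (8), the functional margins of any $W(v)$ with $v\in P$ are within a factor

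$$\rho=B\cdot\frac{\max_{p<q}\lambda_{pq}}{\min_{p<q}\lambda_{pq}}$$

of one another. After scaling, $W(v)$ is therefore feasible for (P2) with $s_{pq}=m_{pq}^2$. For this $\rho$, the two problems have the same optimal value.

Finally, we can pass to any $n>4$ by appending zero coordinates to the examples. Setting the additional coordinates of all $w^p$ to zero preserves the functional margins and does not increase $\Phi$. We have thus proved the following theorem.

**Theorem 2.** *For every fixed $n\ge4$, with the number of classes part of the input, the decision version of (P1) is $\exists\mathbf R$-complete. Hardness holds for separable training sets on which the minimum is attained. The same is true of (P2) when $\rho$ is part of the input. Hence neither problem is in NP unless $\mathrm{NP}=\exists\mathbf R$.*

We close with the question of uniqueness. Given an ETR-INV instance, let $V$ be the set of $(t,s)\in[0,2]^N\times[0,1]$ satisfying $s^2=s$, the bounds $s/2\le t_i\le2s$, and one equation for each constraint of the instance:

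$$t_i=s\ \text{ for }u_i=1,\qquad t_i+t_j=t_l\ \text{ for }u_i+u_j=u_l,\qquad t_it_j=s\ \text{ for }u_i=1/u_j.$$

Then $V$ consists of the origin and the points $(u,1)$, where $u$ solves the instance. All constraints have degree at most two, so the training set of Theorem 1 for $V$ can be computed in polynomial time. It has more than one normalized optimal classifier exactly when the instance has a solution.

**Corollary 2.** *It is $\exists\mathbf R$-hard to decide whether (P1) has two inequivalent optimal classifiers, even for separable training sets in $\mathbf Q^4$ on which the minimum is attained.*

## 5 Concluding Remarks

We have examined which sets of classifiers can minimize the sum of inverse-squared geometric margins. With two classes, the answer is a single rational hyperplane. With an unrestricted number of classes in four dimensions, every nonempty compact semialgebraic set occurs up to homeomorphism, and exact training is $\exists\mathbf R$-complete. Since a convex program has a connected set of minimizers, the normalized optimal classifiers of (P1) are in general not a continuous image of the solution set of any convex program. This supports the use of an approximation in [12].

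The results concern exact optimization in the worst case. Our training sets have examples very close to the boundaries, and we make no claim about typical data. We have not settled the cases $n\le3$, problem (P2) with a fixed $\rho>1$, or the soft-margin model. For the last of these, the squared hinge loss smooths the penalty on which Lemma 2 depends, so a different argument would be needed.
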